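# Adversarially Robust Multi-Armed Bandits with Time-Varying Variances: Tight Gap-Dependent Regret Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies best-of-both-worlds (BOBW) bandit algorithms when the mean losses are fixed but the variances change over time. For i.i.d. losses, Ito, Tsuchiya and Honda (2022) showed that an arm with gap $\Delta_i$ and variance $\sigma_i^2$ costs a BOBW algorithm at most about $4\sigma_i^2\log T/\Delta_i$. We ask what replaces $\sigma_i^2\log T$ when the variance in round $t$ is $\sigma_i^2(t)$. The answer is $\sum_{t\le T}\sigma_i^2(t)/t$. We give an anytime algorithm that attains this dependence for every unknown variance sequence, with leading constant $2+\epsilon$, and has $O(\sqrt{KT})$ adversarial regret. Lower bounds show that neither the dependence nor the constant 2 can be improved. If the variances are known in advance, the optimal rate instead involves the square of the locally averaged standard deviation, and we again give matching bounds. Finally, we show that adversarial robustness can multiply the regret by $\Omega(1/\Delta)$ once the variances change. The algorithm uses a log-barrier sampling rule whose regularization parameter gradually forgets past prediction errors.

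## 1 Introduction

In the multi-armed bandit (MAB) problem, a player repeatedly selects one of $K\ge2$ arms. In round $t$, the environment fixes a hidden loss vector $\ell(t)\in[0,1]^K$. The player selects $I(t)\in[K]$ and sees only $\ell_{I(t)}(t)$. The regret after $T$ rounds is

$$
R_i(T)=\mathbf E\Big[\sum_{t=1}^T\big(\ell_{I(t)}(t)-\ell_i(t)\big)\Big],\qquad R(T)=\max_{i\in[K]}R_i(T).
$$

For i.i.d. losses with means $\mu_i$ and optimal arm $i^*$, the optimal regret is logarithmic in $T$ and depends on the gaps $\Delta_i=\mu_i-\mu_{i^*}$ (Lai and Robbins, 1985). Low variance helps: UCB-V pays only $O((\sigma_i^2/\Delta_i+1)\log T)$ for arm $i$ (Audibert et al., 2007). For adversarial losses, the optimal regret is $\Theta(\sqrt{KT})$.

BOBW algorithms handle both cases without being told which one holds (Bubeck and Slivkins, 2012; Zimmert and Seldin, 2021). Ito et al. (2022) gave the first such algorithm with a gap-variance-dependent bound. Their coefficient of $(\sigma_i^2/\Delta_i)\log T$ is 4, while the coefficient in the lower bound is 2.

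Once a bound depends on the variances, a new intermediate setting becomes relevant. The ranking of the arms may be stable while the noise level is not. Variance-unaware bounds cannot distinguish this setting from the i.i.d. one. Corruption bounds do not describe it well either, because a lasting change of variance counts as a corruption linear in $T$. This leads to our question:

> *When the variance of an arm changes over time, which variance does an adversarially robust algorithm pay for?*

The largest variance, the time average, and the variance during an initial exploration period are all plausible candidates. None of them is the answer.

### 1.1 Contribution of This Work

We call an environment *heteroscedastic* if arm $i$ has a fixed mean $\mu_i$ and variance at most $\sigma_i^2(t)$ in round $t$. The array $(\sigma_i(t))$ is its *profile*. Let $\bar\sigma_i(t)$ be the average of $\sigma_i(\cdot)$ over the dyadic block $\{2^k,\dots,2^{k+1}-1\}$ containing $t$, and define

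$$
H_i(T)=\sum_{t=1}^T\frac{\sigma_i^2(t)}{t},\qquad \bar H_i(T)=\sum_{t=1}^T\frac{\bar\sigma_i(t)^2}{t}.
$$

Jensen's inequality gives $\bar H_i\le 2H_i+1/4$, and $\bar H_i$ can be much smaller than $H_i$.

We assume throughout that the optimal arm is unique and that $T\ge2$. We write $\Delta_{\min}=\min_{i\ne i^*}\Delta_i$. The notation $O(\cdot)$ hides only universal constants.

**Theorem 1.** *Let $\epsilon\in(0,1]$. The algorithm of Section 3, which is given only $K$ and $\epsilon$, has $R(T)=O(\sqrt{KT})$ in every adversarial environment. In every heteroscedastic environment it satisfies*

$$
R(T)\le\sum_{i\ne i^*}\left((2+\epsilon)\frac{H_i(T)}{\Delta_i}+O\Big(\frac{\log T}{\epsilon}+\frac{\Gamma(T)}{\epsilon^2\Delta_i}\Big)\right),\tag{1}
$$

*where $\Gamma(T)=(\log T)^{2/3}+\log^4\frac{K}{\epsilon\Delta_{\min}}$.*

The profile is arbitrary, and the remainder $\Gamma(T)=o(\log T)$ does not depend on it. The variances of the optimal arm do not appear in the bound.

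For i.i.d. losses, (1) lowers the coefficient 4 of Ito et al. to $2+\epsilon$. Our additive $\log T$ term is larger than theirs, so in that special case the gain is for large $\sigma_i^2/\Delta_i$.

Knowing the profile changes the rate.

**Theorem 2.** *A variant of the algorithm that takes a profile as input has $R(T)=O(\sqrt{KT})$ in every adversarial environment. In every heteroscedastic environment with that profile it satisfies, with $\epsilon=1$ in $\Gamma$,*

$$
R(T)=O\Big(\sum_{i\ne i^*}\Big(\frac{\bar H_i(T)+\Gamma(T)}{\Delta_i}+\log T\Big)\Big).
$$

Call an algorithm *robust* if $R(t)\le\rho(t)$ for all $t$ and all deterministic loss sequences, for some function $\rho(t)=o(t)$. This weak requirement already forces both rates.

**Theorem 3.** *Suppose that $\mu_i\ge1/2$ and $\Delta_i\le1/32$ for $i\ne i^*$. Take any profile with $\sigma_i^2(t)\le\mu_i(1-\mu_i)$. Let $\mathcal E(\mu,\sigma)$ be the environment of Section 5, which has exactly these means and variances. Every robust algorithm satisfies the following, where $c>0$ is universal and $C$ depends only on the gaps and $\rho$.*

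*(a) In $\mathcal E(\mu,\sigma)$,*

$$
R(T)\ge c\sum_{i\ne i^*}\big(\bar H_i(T)/\Delta_i+\log T\big)-C.
$$

*(b) For each $T$, there is a rearrangement $\sigma'$ of the profile within dyadic blocks such that, in $\mathcal E(\mu,\sigma')$,*

$$
R(T)\ge c\sum_{i\ne i^*}\big(H_i(T)/\Delta_i+\log T\big)-C.
$$

*Here $H_i$ may be computed from either $\sigma$ or $\sigma'$.*

*(c) Suppose that the profile is slowly varying, meaning $\max_{t\le s\le2t}|\sigma_i^2(s)-\sigma_i^2(t)|\to0$ for each $i$. Then, in $\mathcal E(\mu,\sigma)$,*

$$
R(T)\ge\sum_{i\ne i^*}\frac{\mu_{i^*}}{\mu_i}\Big(\frac{2H_i(T)}{\Delta_i}+\mu_i\log T\Big)-o(\log T).
$$

In (a) and (c), the algorithm may be designed with full knowledge of the environment. In (b), it may know everything except the rearrangement. Since $\mu_{i^*}/\mu_i\to1$ as $\Delta_i\to0$, part (c) shows that the constant 2 in (1) is optimal.

Table 1 compares the bounds. Its last column is for an arm with gap $\Delta$ whose variance is $1/4$ once every $\lceil\Delta^{-1/2}\rceil$ rounds and zero otherwise.

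**Table 1.** Order of the regret due to one suboptimal arm, as $T\to\infty$.

| Algorithm | Regret | Matching lower bound | Example |
|---|---|---|---|
| Tsallis-INF | $\log T/\Delta$ | | $\Delta^{-1}\log T$ |
| Ito et al. (2022)† | $(\max_t\sigma^2(t)/\Delta+1)\log T$ | | $\Delta^{-1}\log T$ |
| **Theorem 1** (profile unknown) | $H(T)/\Delta+\log T$ | Theorem 3(b), (c) | $\Delta^{-1/2}\log T$ |
| **Theorem 2** (profile known) | $\bar H(T)/\Delta+\log T$ | Theorem 3(a) | $\log T$ |

† Their theorem is stated for i.i.d. losses. This row is what their argument gives when each variance is bounded by the largest one.

An algorithm that trusts the means to stay fixed can finish exploring while the noise is low. A robust algorithm must recheck each arm on every time scale, at the noise level that prevails then. Section 5 shows that this can cost a factor $\Omega(1/\Delta)$, even if the variance changes only once.

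### 1.2 Related Work

Variance-dependent BOBW bounds have been extended to semi-bandits (Tsuchiya et al., 2023), linear bandits (Ito and Takemura, 2023) and Markov decision processes (Li et al., 2026). Their gap-dependent bounds use variance parameters that do not depend on time. Tsallis-INF has logarithmic regret whenever the gaps are fixed, so it covers our setting, but its bound ignores the variances. Jin and Zhou (2027) attain the exact Lai–Robbins constant for unit-variance Gaussian arms, with a penalty linear in the corruption.

Time-varying variances have been studied in linear and contextual bandits (Kirschner and Krause, 2018; Jia et al., 2024; Zhao et al., 2026), non-stationary bandits (Zhang, 2026) and best-arm identification (Roychowdhury et al., 2025). Those works concern worst-case regret or sample complexity. We know of no earlier characterization of the gap-dependent regret of robust algorithms in this setting.

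Several of our ingredients come from earlier work.

- The log barrier with loss predictions follows Wei and Luo (2018). Driving its parameter by squared prediction errors follows Ito et al. (2022).
- Testing and then switching to an adversarial algorithm goes back to Bubeck and Slivkins (2012). Dann et al. (2023) organize play around a candidate arm, as do Jin and Zhou (2027), who also explore each alternative at a rate inverse to the evidence against it.
- Our lower bounds improve an arm late in the game, as in Auer and Chiang (2016). They use the two-point distributions behind the moment bound of Honda and Takemura (2012), and the change-of-measure argument as presented by Garivier et al. (2019).
- Sampling in proportion to the standard deviation is the allocation of Neyman (1934).

The new technical ingredients are the forgetting rule (4) and the potential inequality of Lemma 2. Together they control the exploration rate in each individual round, which is needed when every round has its own variance.

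## 2 Problem Setup

Let $\mathcal F_t$ be the history of losses and actions through round $t$. Given $\mathcal F_{t-1}$, the loss vector $\ell(t)$ and the action $I(t)$ are independent.

**Adversarial environment.** The law of $\ell(t)$ may depend on $\mathcal F_{t-1}$ in any way.

**Heteroscedastic environment.** There are deterministic numbers $\mu_i$ and $\sigma_i(t)\in[0,1/2]$ such that

$$
\mathbf E[\ell_i(t)\mid\mathcal F_{t-1}]=\mu_i,\qquad \operatorname{Var}(\ell_i(t)\mid\mathcal F_{t-1})\le\sigma_i^2(t).
$$

In this case $R(T)=\mathbf E\sum_{t\le T}\Delta_{I(t)}$. We write $G=\sum_{i\ne i^*}1/\Delta_i$.

We use the following consequence of Zimmert and Seldin (2021, Theorem 1).

**Fact.** *Over $n$ rounds, Tsallis-INF with importance-weighted estimators has regret at most $4\sqrt{Kn}+1$ in every adversarial environment, and $O(G\log(2n))$ in every heteroscedastic environment. It does not need to know $n$.*

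## 3 Proposed Algorithm

Set

$$
B=54/\epsilon,\qquad q=1-6/B,\qquad t_0=0,\qquad t_j=K2^{j^3},\qquad x_j=K2^j\quad(j\ge1).
$$

Epoch $j$ consists of the rounds $t_{j-1}<t\le t_j$ and has up to three phases. Each arm has a *balance* $X_i$, which starts at zero and is carried from one epoch to the next.

**Estimation phase.** All arms start active. The algorithm sweeps repeatedly over the active arms, pulling each once per sweep.

After sweep $n$, let $\hat\mu_i$ be the mean loss of active arm $i$ in this phase, and let $r_n=\sqrt{2\log x_j/n}$. Retire every active arm with $\hat\mu_i-\min_{k\text{ active}}\hat\mu_k\ge Br_n$, and give it the prediction $m_i=\hat\mu_i-r_n$.

When a single arm $\hat\imath$ remains, call it the *candidate* and set

$$
\theta=\hat\mu_{\hat\imath}+2r_n,\qquad d_i=m_i-\theta\quad(i\ne\hat\imath).
$$

If no candidate is found within $x_j$ rounds, or if some $d_i\le0$, go directly to the fallback phase.

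**Monitoring phase.** For each $i\ne\hat\imath$, add a deposit $x_j$ to $X_i$ and set $\beta_i=B$. Before each round, go to the fallback phase if one of the following alarms holds:

- (A1) $X_i<K\beta_i$ for some $i\ne\hat\imath$.
- (A2) Arms other than $\hat\imath$ have been pulled $x_j$ times in total in this phase.
- (A3) The sum of $\ell_{\hat\imath}(t)-\theta$ over the pulls of $\hat\imath$ in this phase is at least $x_j$.

Otherwise, pull each $i\ne\hat\imath$ with probability

$$
p_i=\frac{\beta_i}{X_i+d_i},\tag{2}
$$

and pull $\hat\imath$ with the remaining probability. With $\xi_i=\ell_i(t)-m_i$, update every $i\ne\hat\imath$ by

$$
X_i\leftarrow X_i+d_i+\mathbf 1[I(t)=i]\,\xi_i/p_i,\tag{3}
$$

$$
\beta_i\leftarrow\beta_i+\mathbf 1[I(t)=i]\,\big(\xi_i^2-qd_i(\beta_i-B)\big).\tag{4}
$$

**Fallback phase.** Run a fresh copy of Tsallis-INF until the epoch ends.

During monitoring we have $0<\theta<m_i\le1$, so $|\xi_i|\le1$ and $d_i\le1$. Induction on (4) gives

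$$
B\le\beta_i\le B+1/(qd_i).\tag{5}
$$

Alarm (A1) ensures $p_i\le1/K$. A pull turns the balance into $(X_i+d_i)(1+\xi_i/\beta_i)$, so balances never become negative.

The probability (2) minimizes the log-barrier objective $p(X_i+d_i)-\beta_i\log p$. In Ito et al. (2022), the regularization parameter can only grow. The negative term in (4) lets it fall again when the noise subsides.

## 4 Regret Analysis for the Proposed Algorithm

This section proves Theorem 1. The lemmas are proved in Appendix A. Let $J$ be the epoch containing round $T$, so that $J=O((\log T)^{1/3})$.

### 4.1 Overview of the analysis

This subsection is only a heuristic guide. The balance $X_i$ estimates how far arm $i$ lags behind the player, so keeping it nonnegative gives adversarial robustness.

In a heteroscedastic environment, $d_i\approx\Delta_i$, and (4) draws $\beta_i$ toward roughly $\sigma_i^2(t)/\Delta_i$. At that value, the increment (3) has variance $\sigma_i^2(t)/p_i\approx\Delta_iX_i$, in which the profile has cancelled. The balance then resembles the diffusion

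$$
dX=\Delta_i\,dt+\sqrt{\Delta_iX}\,dW,
$$

a rescaled squared Bessel process of dimension four. Started at zero, it satisfies $\mathbf E[1/X_t]=2/(\Delta_it)$. The regret in round $t$ should therefore be about $2\sigma_i^2(t)/(\Delta_it)$.

The difficulty is that $\beta_i$ cannot track an arbitrary profile accurately. We therefore use a joint potential in $(X_i,\beta_i)$. When the noise is unexpectedly large, the harm done to the balance is offset in the potential by the resulting increase of $\beta_i$.

### 4.2 Analysis of the balances

**Lemma 1.** *Fix any environment and any arm $i$. The expected regret against $i$ over the monitoring rounds $t\le T$ with $\hat\imath\ne i$ is at most*

$$
\sum_{j\le J}4x_j\Pr[\text{epoch } j\text{ has a monitoring phase with }\hat\imath\ne i].
$$

Our potential is the Laplace transform of a gamma distribution with mean $X$ and shape $q\beta$:

$$
F_\lambda(X,\beta)=\Big(1+\frac{\lambda X}{q\beta}\Big)^{-q\beta}.
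$$

**Lemma 2.** *Let $d\in(0,1]$, let $\beta$ satisfy (5), and let $X\ge\beta$. Let $(X',\beta')$ result from one step of (2)–(4), where $\xi\in[-1,1]$ has $\mathbf E\xi\ge0$ and is independent of whether the arm is pulled. Then, for $\lambda\in(0,1]$ and $u=1+\lambda d/2$,*

$$
\mathbf E\,F_\lambda(X',\beta')\le u^{-2}F_{\lambda/u}(X,\beta).
$$

The lemma makes no assumption on the variance of $\xi$.

### 4.3 Heteroscedastic setting

Call an epoch *accurate* if $|\hat\mu_i-\mu_i|\le r_n$ for every active arm after every sweep $n$.

**Lemma 3.** *Epoch $j$ is accurate with probability at least $1-x_j^{-2}$. In an accurate epoch, the estimation phase pulls each $i\ne i^*$ at most $O(B^2\log x_j/\Delta_i^2)$ times. If it finds a candidate, then*

$$
\hat\imath=i^*,\qquad\theta\ge\mu_{i^*}+x_j^{-1/2},\qquad q\Delta_i\le d_i\le\Delta_i,\qquad0\le\mu_i-m_i\le qd_i.
$$

For the next lemma, condition on the history at the start of the monitoring phase of an accurate epoch $j$, and fix $i\ne i^*$. Let $s$ be the first round of the phase and $\tau$ the number of rounds it lasts. For $n\le\tau$, let $X_n$ be the balance of arm $i$ after $n$ of these rounds. Thus $X_0\ge x_j$. Put $U=KB/\Delta_{\min}$ and

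$$
f_i(t)=\frac1t\Big((2+\epsilon)\frac{\sigma_i^2(t)}{\Delta_i}+3B\Big).
$$

**Lemma 4.** *Under this conditioning:*

*(a) $\mathbf E\big[\mathbf 1[n\le\tau]/(1+X_n)\big]=O(1/(n\Delta_i))$ for every $n\ge1$.*

*(b) Arm $i$ triggers (A1) with probability $O(U^42^{-j})$.*

*(c) The expected regret due to pulls of arm $i$ in this phase, up to round $T$, is at most*

$$
\sum_{t=s}^{\min\{T,t_j\}}f_i(t)+O\Big(\frac B{\Delta_i}\Big(1+\min\Big\{\frac{s\Delta_i}{X_0},\log t_j\Big\}\Big)\Big).
$$

**Proof of (1).** Call an epoch *good* if it is accurate, finds a candidate, and raises no alarm. Let $\pi_j$ be the probability that epoch $j$ is not good. We first show that

$$
\pi_j=O(U^5j^32^{-j}).\tag{6}
$$

Inaccuracy and alarm (A1) are covered by Lemmas 3 and 4(b). Three other failures are possible.

- An accurate estimation phase takes $O(U^2\log x_j)$ rounds. It can fail to find a candidate only if $x_j=O(U^2\log x_j)$, in which case (6) is trivial.
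- By Lemma 4(c) with $T=t_j$, the expected number of suboptimal pulls during monitoring is $O(U^2\log t_j)$. By Markov's inequality, (A2) has probability $O(U^2j^32^{-j})$.
- Put $\delta=x_j^{-1/2}$. By Lemma 3 and Hoeffding's lemma, $\exp(8\delta\sum(\ell_{i^*}(t)-\theta))$ is a supermartingale, where the sum runs over the pulls of $i^*$ in the phase. By Ville's inequality, (A3) has probability at most $e^{-8\sqrt{x_j}}$.

This proves (6). Using $\pi_j\le1$ for $j\le12\log_2U$, and (6) for larger $j$, we obtain

$$
\sum_{j\ge1}\pi_j\log t_{j+1}=O(\log^4U).\tag{7}
$$

We now add up four contributions to the regret.

*Fallback phases.* By the Fact and (7), these cost $O(G\log^4U)$.

*The other phases of inaccurate epochs.* Estimation costs at most $x_j$, and so does monitoring with $\hat\imath=i^*$. Monitoring with $\hat\imath\ne i^*$ occurs only in inaccurate epochs and is covered by Lemma 1. The total is at most $\sum_j6x_j\cdot x_j^{-2}=O(1)$.

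*Accurate estimation phases.* By Lemma 3, these cost $O(B^2G(J^2+J\log K))$.

*Accurate monitoring phases.* The main terms in Lemma 4(c) sum to at most $(2+\epsilon)H_i(T)/\Delta_i+O(B\log T)$ for each $i$. It remains to bound the minimum in the remainder.

For $j\le2$, the minimum is $O(1)$ because $s/X_0\le t_2/x_1$. For $j\ge3$, we have $s\le2t_{j-1}$. If epoch $j-1$ is good, its monitoring phase lasts at least $t_{j-1}/2$ rounds, and $X_0$ exceeds its final balance by at least one. Lemma 4(a), applied to epoch $j-1$, shows that this event contributes $O(1)$ to the expected minimum. The complementary event contributes at most $\pi_{j-1}\log t_j$. By (7), all remainders sum to $O(BG(J+\log^4U))$.

Adding the four contributions gives (1). ∎

### 4.4 Adversarial setting

We may assume $T>K$. Then $(J-1)^3\le\log_2(T/K)$. Since $J-1\le1+(J-1)^3/2$,

$$
\sum_{j\le J}x_j\le K2^{J+1}\le8\sqrt{KT}.
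$$

Fix a comparator $i$. In epoch $j$, estimation costs at most $x_j$. Monitoring with $\hat\imath=i$ also costs at most $x_j$, by (A2). Lemma 1 covers the other monitoring rounds.

Applying the Fact conditionally at the start of each fallback phase bounds their total cost by

$$
\sum_{j\le J}\big(4\sqrt{K\min\{t_j,T\}}+1\big)=O(\sqrt{KT}),
$$

because $t_j$ grows at least geometrically. Hence $R_i(T)=O(\sqrt{KT})$, which completes the proof of Theorem 1. ∎

## 5 Regret Lower Bounds for the Heteroscedastic Setting

Let $\nu_{\mu,\sigma}$ be the distribution on the two points $\{0,\mu+\sigma^2/\mu\}$ with mean $\mu$. Its variance is $\sigma^2$, and it is supported in $[0,1]$ when $\sigma^2\le\mu(1-\mu)$. In the environment $\mathcal E(\mu,\sigma)$, the losses are independent and $\ell_i(t)\sim\nu_{\mu_i,\sigma_i(t)}$.

Robustness imposes a separate cost in each dyadic block.

**Lemma 5.** *Take $\mu$ and $\sigma$ as in Theorem 3, and fix $i\ne i^*$. Let $D=\{n,\dots,2n-1\}$ be a dyadic block with $n\ge\Delta_i^{-3}$. Suppose that an algorithm has $R(2n-1)\le2n\Delta_i$ for every deterministic loss sequence. Let $N$ be its number of pulls of arm $i$ in $D$, and let $c=1/2304$. Then, in $\mathcal E(\mu,\sigma)$,*

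$$
\Delta_i\,\mathbf EN\ge c\,\big(\bar\sigma_i(n)^2/\Delta_i+1\big).
$$

*If the values $(\sigma_i(t))_{t\in D}$ are put in a uniformly random order hidden from the algorithm, then $\bar\sigma_i(n)^2$ can be replaced by $v=\frac1n\sum_{t\in D}\sigma_i^2(t)$.*

Appendix B proves this lemma and Theorem 3. For comparison, an algorithm that is not required to be robust pays only for the early variances.

**Proposition 1.** *There are a universal constant $c_1$ and an algorithm, given only $K$ and $T\ge K$, with the following property. Suppose that in a heteroscedastic environment all variances are at most $v$ during the first $c_1K(v/\Delta_{\min}^2+1/\Delta_{\min})\log T$ rounds. Then*

$$
R(T)=O\Big(\sum_{i\ne i^*}(v/\Delta_i+1)\log T\Big).
$$

This is a routine form of empirical Bernstein elimination (Mnih et al., 2008), and Appendix B includes a proof. Taking $v=1/4$ shows that this algorithm has logarithmic regret in every heteroscedastic environment.

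**Corollary 1 (price of robustness).** *Fix $K$, $\Delta\le1/32$ and $a\in[1/2,1)$, and let $T$ be sufficiently large. Let the optimal arm have constant loss $1/2-\Delta$. Let every other arm have loss $1/2$ up to round $\sqrt T$, and independent Bernoulli$(1/2)$ losses afterwards.*

*The algorithm of Proposition 1 has regret $O(K\log T)$ in this environment. Every algorithm whose worst-case regret at horizon $T$ is at most $T^a$ has regret $\Omega((1-a)K\log T/\Delta)$ in it.*

*Proof.* The first claim is Proposition 1 with $v=0$. For the second, padding a loss sequence with zero vectors shows that the worst-case regret is at most $T^a$ at every time $t\le T$. Lemma 5 therefore applies, with $\bar\sigma_i=1/2$, to each complete block with $n\ge T^a/\Delta$. There are $(1-a-o(1))\log_2T$ such blocks. ∎

## 6 Conclusion

For a robust algorithm, the variance of a suboptimal arm in round $t$ costs about $2\sigma_i^2(t)/(\Delta_it)$. Advance knowledge of the profile replaces the local mean variance by the squared local mean standard deviation, up to constant factors. In contrast to the i.i.d. case, robustness can cost an unbounded factor.

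Our guarantees do not include the corruption and data-dependent bounds of Ito et al. (2022). Obtaining these together with (1) remains open, as does removing the assumption of a unique optimal arm.

## Appendix A. Omitted Proofs

### A.1 Proof of Lemma 1

Write

$$
\ell_{I(t)}(t)-\ell_i(t)=(\ell_{I(t)}(t)-\theta)+(\theta-\ell_i(t)).
$$

By (A2) and (A3), the first term sums to at most $2x_j+1\le3x_j$ over any initial part of the monitoring phase of epoch $j$.

When $\hat\imath\ne i$, the increment (3) has conditional mean $d_i+\xi_i=\ell_i(t)-\theta$, given $\mathcal F_{t-1}$ and $\ell(t)$. The balance changes only through these increments and the deposits, and it ends nonnegative. So the expected sum of the second term is at most the expected total deposit to $X_i$. A deposit $x_j$ is made only when epoch $j$ has a monitoring phase with $\hat\imath\ne i$. ∎

### A.2 Proof of Lemma 2

Let $\Lambda(a,\alpha)=\alpha\log(1+a/\alpha)$, so that $F_\lambda(X,\beta)=e^{-\Lambda(\lambda X,q\beta)}$. For $r\ge0$ and $w=r/(1+r)$, define

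$$
\Psi(r)=\log(1+r)-w=\sum_{k\ge2}\frac{w^k}k=\int_0^r\frac{y\,dy}{(1+y)^2}.
$$

Then $\partial_\alpha\Lambda(a,\alpha)=\Psi(a/\alpha)$. The function $\Psi$ is increasing, and $\Psi(r)\ge w^2/2$. The three expressions for $\Psi$ give, respectively,

$$
e^{\Psi(r)}\le(1+r)\Big(1-w+\frac{w^2}2\Big)=1+\frac{r^2}{2(1+r)},\tag{8}
$$

$$
e^{-w\zeta-\Psi(r)\zeta^2}\le1-w\zeta\qquad(|\zeta|\le1),\tag{9}
$$

$$
\Psi(zr)\ge z^2\Psi(r)\qquad(0\le z\le1).\tag{10}
$$

Inequality (9) is due to Fan et al. (2015). It follows by expanding $-\log(1-w\zeta)$ and using $\zeta^k\le\zeta^2$ for $k\ge2$.

Set

$$
a=\lambda(X+d),\quad\alpha=q\beta,\quad h=qd(\beta-B),\quad\alpha_1=q(\beta-h),\quad r=a/\alpha_1.
$$

By (5), we have $0\le h\le1$ and $\alpha_1\ge qB$.

**Step 1: the noise.** Suppose that the arm is pulled, and let $\zeta=\alpha_1\xi/\beta$. Then $|\zeta|\le q|\xi|$ and $\mathbf E\zeta\ge0$. Moreover,

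$$
\lambda X'=a(1+\zeta/\alpha_1),\qquad q\beta'=\alpha_1+q\xi^2.
$$

Since $\log(1+y)\ge y-y^2$ for $y\ge-1/2$,

$$
\Lambda(\lambda X',\alpha_1)-\Lambda(a,\alpha_1)=\alpha_1\log\Big(1+\frac{w\zeta}{\alpha_1}\Big)\ge w\zeta-\frac2{qB}\Psi(r)\zeta^2.
$$

Next,

$$
\frac{\lambda X'}{q\beta'}=r\,\frac{\alpha_1+\zeta}{\alpha_1+q\xi^2}\ge r\,\frac{B-1}{B+1}\ge r\Big(1-\frac2B\Big).
$$

Therefore (10) gives

$$
\Lambda(\lambda X',q\beta')-\Lambda(\lambda X',\alpha_1)\ge q\xi^2\,\Psi\Big(\frac{\lambda X'}{q\beta'}\Big)\ge\frac{1-4/B}{q}\Psi(r)\zeta^2.
$$

Because $q=1-6/B$, the two lower bounds sum to $w\zeta+\Psi(r)\zeta^2$. By (9),

$$
\mathbf E[F_\lambda(X',\beta')\mid\text{pull}]\le e^{-\Lambda(a,\alpha_1)}\,\mathbf E[1-w\zeta]\le e^{-\Lambda(a,\alpha_1)}.
$$

**Step 2: the forgetting term.** We have $\Lambda(a,\alpha)-\Lambda(a,\alpha_1)\le qh\Psi(r)$. Since $qh\le1$, convexity and (8) give

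$$
e^{qh\Psi(r)}\le1+\frac{qhr^2}{2(1+r)}.
$$

Without a pull, $F_\lambda(X',\beta')=e^{-\Lambda(a,\alpha)}$. A pull has probability $\lambda\beta/a$. Hence

$$
\mathbf EF_\lambda(X',\beta')\le e^{-\Lambda(a,\alpha)}\Big(1+\frac{\lambda h}2\cdot\frac{\alpha a}{\alpha_1(a+\alpha_1)}\Big).
$$

Put $\omega=\frac{q\lambda d}2\cdot\frac a{a+\alpha}$. Since $\alpha_1/\alpha\ge1-1/\beta$, we obtain

$$
\mathbf EF_\lambda(X',\beta')\le\exp\Big(-\Lambda(a,\alpha)+\frac{\omega(\beta-B)}{(1-1/\beta)^2}\Big).\tag{11}
$$

**Step 3: the drift.** Let $a_0=\lambda X/u$, so that $a+2=u(a_0+2)$. Since $\alpha\ge2$, Bernoulli's inequality gives

$$
\frac{a+\alpha}{a_0+\alpha}=1+(u-1)\frac{a_0+2}{a_0+\alpha}\ge u^{(a_0+2)/(a_0+\alpha)}.
$$

We also have $\log u\ge\lambda d/(2u)$. Since $X\ge\beta$, we have $(1-1/\beta)/u\le a_0/a\le1$. Thus

$$
\begin{aligned}
\Lambda(a,\alpha)-\Lambda(a_0,\alpha)&\ge2\log u+(\alpha-2)\frac{a_0}{a_0+\alpha}\log u\\
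&\ge2\log u+\frac{\omega(\beta-2/q)(1-1/\beta)}{u^2}.
\end{aligned}\tag{12}
$$

Finally, $u^2\le1+5d/4$, $q\ge8/9$ and (5) imply

$$
u^2(\beta-B)\le\beta-B+2\le\beta-6\le(\beta-2/q)(1-1/\beta)^3.
$$

So the last term of (12) is at least the last term in the exponent of (11). It follows that $\mathbf EF_\lambda(X',\beta')\le u^{-2}e^{-\Lambda(a_0,\alpha)}$, as claimed. ∎

### A.3 Proof of Lemma 3

By the Azuma–Hoeffding inequality, each pair of an arm and a sweep violates accuracy with probability at most $2x_j^{-4}$. There are at most $Kx_j$ such pairs, and $2K\le x_j$. This gives the probability bound.

Now assume accuracy. If arm $i$ is retired at radius $r$, then $Br\le\Delta_i+2r$. Hence $i\ne i^*$ and $r\le\Delta_i/(B-2)$. If $i\ne i^*$ survives sweep $n$, then $\Delta_i<(B+2)r_n$, which bounds its number of pulls.

The final radius $r'$ satisfies $x_j^{-1/2}\le r'\le r$. We have

$$
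\mu_{i^*}+r'\le\theta\le\mu_{i^*}+3r',\qquad\mu_i-2r\le m_i\le\mu_i.
$$

Therefore $\Delta_i\ge d_i\ge\Delta_i-5r\ge q\Delta_i$, and $\mu_i-m_i\le2r\le qd_i$. ∎

### A.4 Proof of Lemma 4

Drop the index $i$. For $z\ge1$, let

$$
\Phi_z(X,\beta)=\int_0^{1/z}F_\lambda(X,\beta)\,d\lambda=\frac{\alpha}{(\alpha-1)X}\Big(1-\Big(1+\frac X{z\alpha}\Big)^{1-\alpha}\Big),\qquad\alpha=q\beta.
$$

We use three bounds on this function.

- $\Phi_z\le\min\{1/z,2/X\}$.
- $\Phi_1\ge\int_0^1e^{-\lambda X}d\lambda\ge1/(1+X)$.
- If $X\ge\beta$, then $\Phi_1\ge1/X$, because $(1+X/\alpha)^{\alpha-1}\ge2^{\alpha-1}\ge\alpha$.

By Lemma 3 and (A1), Lemma 2 applies in every round of the phase. The map $\lambda\mapsto\lambda/(1+\lambda d/2)$ has derivative $u^{-2}$. Integrating Lemma 2 therefore gives

$$
\mathbf E\,\Phi_z(X',\beta')\le\Phi_{z+d/2}(X,\beta).\tag{13}
$$

Iterating (13), we obtain

$$
\mathbf E\big[\mathbf 1[n\le\tau]\,\Phi_1(X_n,\beta_n)\big]\le\Phi_{1+nd/2}(X_0,B)\le\frac2d\min\Big\{\frac1n,\frac d{X_0}\Big\},\tag{14}
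$$

where $1/0=\infty$. This proves (a).

By (13), the process $\Phi_1(X_{n\wedge\tau},\beta_{n\wedge\tau})$ is a nonnegative supermartingale that starts at or below $2/x_j$. If this arm triggers (A1), the process is at least $1/(1+K\beta_\tau)=\Omega(1/U)$. Ville's inequality proves (b).

For (c), let $N$ count the pulls of the arm in this phase up to round $T$. At each pull, (4) gives

$$
\log\beta'-\log\beta\le\frac{\xi^2+qdB}\beta-qd.
$$

Since $\beta$ starts at its minimum value $B$, summing over the pulls yields

$$
N\le\sum_{\text{pulls}}\frac1\beta\Big(\frac{\xi^2}{qd}+B\Big).
$$

In round $t=s+n$, the pull probability is at most $\beta_n/X_n\le\beta_n\Phi_1(X_n,\beta_n)$. By Lemma 3, the conditional mean of $\xi^2$ is at most $\sigma^2(t)+qd$. Thus (14) gives

$$
\Delta\,\mathbf EN\le\sum_n\frac{2\Delta}d\Big(\frac{\sigma^2(t)}{qd}+B+1\Big)\min\Big\{\frac1n,\frac d{X_0}\Big\}\le\sum_nt\,f(t)\min\Big\{\frac1n,\frac d{X_0}\Big\}.
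$$

The sums run over $s\le t\le\min\{T,t_j\}$. The second inequality uses $d\ge q\Delta$, $2(B+1)/q\le3B$, and $2/q^3\le2/(1-\epsilon/3)\le2+\epsilon$.

Note that $tf(t)=O(B/\Delta)$. For $n>s$, use $1/n\le1/t+s/n^2$ and $\sum_{n>s}s/n^2\le1$. For $n\le s$, use

$$
\sum_{n=0}^s\min\Big\{\frac1n,\frac d{X_0}\Big\}=O\Big(\min\Big\{\frac{s\Delta}{X_0},\log t_j\Big\}\Big).\tag{15}
$$

Together these prove (c). ∎

## Appendix B. Proofs for Section 5

For $0\le g<\mu$, let $\nu^g_{\mu,\sigma}$ be obtained from $\nu_{\mu,\sigma}$ by independently replacing the loss by zero with probability $g/\mu$. This lowers the mean by $g$. We have

$$
\begin{aligned}
\mathrm{KL}(\nu_{\mu,\sigma},\nu^g_{\mu,\sigma})&=\frac{\mu^2}{\mu^2+\sigma^2}\log\frac\mu{\mu-g}+\frac{\sigma^2}{\mu^2+\sigma^2}\log\frac{\sigma^2}{\sigma^2+\mu g}\\
&=\int_0^g\frac{\mu y\,dy}{(\mu-y)(\sigma^2+\mu y)}\le\frac\mu{\mu-g}\cdot\frac{g^2}{2\sigma^2+\mu g}.
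\end{aligned}\tag{16}
$$

The last step uses the concavity of $y/(\sigma^2+\mu y)$. If $\mu\ge1/2$ and $0<g\le1/4$, the divergence is at most $\min\{4g,g^2/\sigma^2\}$.

A regret bound for all deterministic loss sequences also holds, by averaging, for random sequences drawn independently of the player.

### B.1 Proof of Lemma 5

Write $\Delta=\Delta_i$, $\sigma_t=\sigma_i(t)$ and $\bar\sigma=\bar\sigma_i(n)$. Choose $g_t\in[0,1/4]$ with $\sum_{t\in D}g_t=8n\Delta$. Let $\Pr'$ be the environment in which the mean of arm $i$ is lowered by $g_t$ in each round $t\in D$, as above. Then

$$
2n\Delta\ge R'_i(2n-1)\ge-2n\Delta+\mathbf E'\sum_{t\in D}g_t\mathbf 1[I(t)\ne i].
$$

On the event $A=\{N\le4n\Delta\}$, the last sum is at least $7n\Delta$. Hence $\Pr'[A]\le4/7$.

If $\mathbf EN\le n\Delta/2$, then $\Pr[A]\ge7/8$. The event $A$ is determined by the observed history stopped at the end of $D$, or as soon as arm $i$ has been selected more than $4n\Delta$ times in $D$. This history contains at most $4n\Delta\le n/8$ losses of arm $i$ from $D$. By Pinsker's inequality, the divergence between its two laws is at least $1/8$.

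Suppose that each of those observations has conditional divergence at most $\kappa$. The chain rule then gives

$$
\mathbf EN\ge\min\{n\Delta/2,\ 1/(8\kappa)\}.
$$

We make three choices of $g_t$. In each, the minimum equals $1/(8\kappa)$ because $n\ge\Delta^{-3}$.

1. Take $g_t=8\Delta$. Then $\kappa=32\Delta$, so $\Delta\mathbf EN\ge1/256$ for every ordering of the profile.

2. If $\bar\sigma^2>8\Delta$, then $\bar\sigma>16\Delta$, so we may take $g_t=8\Delta\sigma_t/\bar\sigma$. Now $\kappa=64\Delta^2/\bar\sigma^2$, and $\Delta\mathbf EN\ge\bar\sigma^2/(512\Delta)$.

3. If the order is random and $v>8\Delta$, take $g_t=8\Delta\sigma_t^2/v$. Add $\sigma_t$ to the history whenever arm $i$ is pulled in $D$. In both environments, the next value revealed is uniform among the entries not yet revealed, of which at least $7n/8$ remain. Its square thus has conditional mean at most $8v/7$. Given $\sigma_t$, the divergence is at most $64\Delta^2\sigma_t^2/v^2$. So we may take $\kappa=74\Delta^2/v$, and $\Delta\mathbf EN\ge v/(592\Delta)$.

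The first choice proves the lemma when the relevant quantity, $\bar\sigma^2$ or $v$, is at most $8\Delta$. The other two choices prove it otherwise. ∎

### B.2 Proof of Theorem 3

**Parts (a) and (b).** Since $\rho(t)=o(t)$, Lemma 5 applies to all but a bounded number of blocks. Each block satisfies

$$
\sum_{t\in D}\frac1t\le1,\qquad\sum_{t\in D}\frac{\bar\sigma_i(t)^2}t\le\bar\sigma_i(n)^2,\qquad\sum_{t\in D}\frac{\sigma_i^2(t)}t\le v,
$$

and the last inequality holds for every ordering. Summing Lemma 5 over the suboptimal arms and the complete blocks in $[T]$ proves (a). The omitted initial blocks and the final incomplete block are absorbed in $C$.

For (b), permute the values of each arm within each block, independently and uniformly. Apply the second part of Lemma 5 to each arm and block, conditionally on all other permutations. The bound then holds on average over the rearrangements, and hence for at least one of them.

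**Part (c).** Fix $i\ne i^*$, a number $\eta\in(0,\mu_{i^*})$ and an integer $M>1+8/\eta$. For $n=M^k$, let $W=(n,Mn]$, let $N$ count the pulls of arm $i$ in $W$, and let $v=\min_{t\in W}\sigma_i^2(t)$.

Lower the mean of arm $i$ on $W$ by $g=\Delta_i+\eta$. For large $k$,

$$
n\ge\rho(Mn)\ge R_i'(Mn)\ge-n+\eta\,\mathbf E'[|W|-N].
$$

Thus $A=\{N\le|W|/2\}$ has $\Pr'[A]\le4/(\eta(M-1))$.

If $\mathbf EN\le\sqrt n$, then $\Pr[A]=1-o(1)$ as $k\to\infty$. By data processing, the divergence between the laws of the two histories is at least $\Pr[A]\log(1/\Pr'[A])-\log2$. The chain rule and (16) give

$$
\mathbf EN\ge\frac{\mu_i-g}{\mu_i}\cdot\frac{2v+\mu_ig}{g^2}\Big(\log\frac{\eta(M-1)}8-o(1)\Big).
$$

For large $k$, this also holds when $\mathbf EN>\sqrt n$, because the right-hand side is bounded.

Slow variation implies

$$
\sum_{t\in W}\frac{2\sigma_i^2(t)+\mu_ig}t\le(2v+\mu_ig+o(1))\log M.
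$$

Summing over the windows, the expected number of pulls of arm $i$ up to round $T$ is at least

$$
\frac{\log(\eta(M-1)/8)}{\log M}\cdot\frac{\mu_i-g}{\mu_i}\cdot\frac{2H_i(T)+\mu_ig\log T}{g^2}-o(\log T).
$$

Since $H_i(T)=O(\log T)$, we may let $M\to\infty$ and then $\eta\to0$. Multiplying by $\Delta_i$ and summing over $i$ proves (c). ∎

### B.3 Proof of Proposition 1

Let $\gamma=\log(3KT^2)$. For an arm with mean $\mu$ and observed losses $y_1,y_2,\dots$, set $y_0=0$ and $W_n=\sum_{k\le n}(y_k-y_{k-1})^2$. Around its empirical mean, place an interval of radius

$$
\frac1n\min_{\lambda\in\{2^{-1},\dots,2^{-T}\}}\Big(\lambda W_n+\frac\gamma\lambda\Big)=O\Big(\frac{\sqrt{W_n\gamma}+\gamma}n\Big).
$$

The algorithm sweeps over the surviving arms. It discards an arm when its interval lies strictly above that of another surviving arm.

For $\lambda\le1/2$, inequality (9) gives $e^{\pm\lambda\zeta-\lambda^2\zeta^2}\le1\pm\lambda\zeta$. Apply this with $\zeta=y_k-y_{k-1}$, as in Howard et al. (2021). It follows that $\exp(\pm\lambda\sum_{k\le n}(y_k-\mu)-\lambda^2W_n)$ is a supermartingale. As long as the variances are at most $v$, so is $\exp(\sum_{k\le n}(y_k-\mu)^2-2nv)$, because $e^z\le1+2z$ on $[0,1]$.

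By Ville's inequality, all these processes stay below $e^\gamma$ with probability at least $1-1/T$. On this event, all intervals contain their means, so $i^*$ survives. During the initial period we also have

$$
W_n\le2+4\sum_{k\le n}(y_k-\mu)^2=O(nv+\gamma).
$$

The radii of $i$ and $i^*$ therefore fall below $\Delta_i/4$ within $O((v/\Delta_i^2+1/\Delta_i)\gamma)$ sweeps, and arm $i$ is then discarded. For a large enough $c_1$, these sweeps fit inside the initial period. The failure event adds at most 1 to the regret. ∎

## Appendix C. Modification for a Known Profile

This appendix proves Theorem 2. Take $\epsilon=1$. In place of (4), set

$$
\beta_i=B+\min\Big\{\frac1{d_i},\ \frac{4t\,\sigma_i(t)\,\bar\sigma_i(t)}{X_i+d_i}\Big\}\tag{17}
$$

at the start of each monitoring round $t$, before testing the alarms. The second term in the minimum makes the additional exploration proportional to the current standard deviation.

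Property (5), Lemmas 1 and 3, and Section 4.4 are unaffected. We show that Lemma 4 holds with

$$
f_i(t)=O\Big(\frac1t\Big(\frac{\sigma_i(t)\bar\sigma_i(t)}{\Delta_i}+1\Big)\Big).\tag{18}
$$

Summing over dyadic blocks gives $\sum_{t\le T}\sigma_i(t)\bar\sigma_i(t)/t\le2\bar H_i(T)+1/4$. The argument of Section 4.3 then proves Theorem 2.

**One round.** Drop the index $i$. Let $Y=X+d$ and $b=\mathbf E\xi\in[0,1]$. We have $(1+y)^{-2}\le1-2y+4y^2$ for $|y|\le1/B$. Thus, conditionally on the past,

$$
\mathbf E[X'^{-2}]\le Y^{-2}\Big(1+\frac1Y\Big(-2b+\frac{4(\sigma^2(t)+b^2)}\beta\Big)\Big)\le Y^{-2}\Big(1+\frac{4\sigma^2(t)}{\beta Y}\Big).
$$

Let $\eta_t=\sigma(t)/(t\bar\sigma(t))$, with $0/0=0$. These numbers sum to at most 1 on each dyadic block.

If the minimum in (17) equals $1/d$, the right-hand side above is at most $Y^{-2}(1+d/Y)\le(X+d/2)^{-2}$. Otherwise it is at most $(1+\eta_t)Y^{-2}$. In both cases,

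$$
\mathbf E[X'^{-2}]\le e^{\eta_t}(X+d/2)^{-2}.
$$

**Iteration.** Define $y_n=\big(\mathbf E[\mathbf 1[n\le\tau]X_n^{-2}]\big)^{-1/2}$, and let $t=s+n$. The function $z\mapsto(z^{-1/2}+d/2)^{-2}$ is concave and vanishes at zero. Jensen's inequality therefore gives

$$
y_{n+1}\ge e^{-\eta_t/2}(y_n+d/2).
$$

The interval $[t/2,t)$ meets at most two dyadic blocks. Iterating from round $\max\{s,\lceil t/2\rceil\}$, we obtain

$$
y_n\ge\frac{X_0+nd/2}e\quad(n\le s),\qquad y_n\ge\frac{td}{6e}\quad(n>s).\tag{19}
$$

**The three parts of Lemma 4.** Part (a) follows from (19), since $\mathbf E[\mathbf 1[n\le\tau]/X_n]\le1/y_n$.

For (b), note that $K\beta=O(U)$ and $s\ge x_j/2$. By Markov's inequality and a union bound, the probability of the alarm is at most

$$
O(U^2)\sum_ny_n^{-2}=O\Big(U^2\Big(\frac1{dx_j}+\frac1{d^2s}\Big)\Big)=O(U^42^{-j}).
$$

For (c), first take $n\le s$. The probability of a pull is at most $(B+1/d)/y_n$, so (19) and (15) give the stated remainder. For $n>s$, the probability of a pull is at most

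$$
\frac B{y_n}+\frac{4t\sigma(t)\bar\sigma(t)}{y_n^2}=O\Big(\frac1{td}+\frac{\sigma(t)\bar\sigma(t)}{td^2}\Big).
$$

Multiplying by $\Delta$ gives (18), which completes the proof. ∎
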